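\documentclass[12pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, mathtools, bm}
\allowdisplaybreaks
\usepackage{booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{\bf How Many Mixed Derivatives Are Needed to Approximate Smooth Functionals with ReLU Networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setlength\parindent{0pt}
\setlength{\parskip}{1em}

\begin{abstract}
Recent ReLU approximation rates for smooth functionals on a Hilbert space are expressed through the products $w_ds_d$ of directional sensitivities and score magnitudes. A sensitivity concerns a single coordinate, yet the rates are proved under bounds on all mixed derivatives up to order $m$. We ask how much of this assumption is needed, and bound on the input domain only the derivatives that involve at most $k$ distinct coordinates. Let $t$ be the logarithm of the squared width--depth product. When $w_ds_d\asymp\exp(-cd^\rho)$, we determine the worst-case uniform error up to constant factors for every $k$ and every $m\ge2$. Pairs of coordinates always suffice. Single coordinates suffice if and only if $\rho\ge1$ or $m=2$. Otherwise the error grows by a factor of exact order $t^{m\theta/(2\rho+2)}$, where $\theta=(1-\rho)\{(m/2)^{1/\rho}-1\}$. When $w_ds_d\asymp d^{-\sigma}$ with $\sigma>1$, the error has order $t^{-k(\sigma-1)}$ regardless of $m$. Between these regimes, every value of $k$ occurs as the least sufficient one. The loss under stretched-exponential decay comes from a finite-dimensional phenomenon: from order three on, the directional Whitney constant of the cube grows exponentially with the dimension.
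\end{abstract}

\section{Introduction}

Regression on a curve leads to the problem of approximating a nonlinear functional of an infinite-dimensional input. \citet{rossi} proved that multilayer perceptrons are universal for this task, and \citet{song} obtained logarithmic rates for ReLU networks and Fr\'echet smooth targets. \citet{lanthaler} and \citet{adcock} showed that finite smoothness cannot give polynomial rates in the number of parameters and of observations, respectively. \citet{jiao} brought coordinate decay into the analysis, while \citet{jiaomckeague} recovered polynomial rates from stronger assumptions on the interactions among coordinates.

Let $\{\nu_d\}$ be an orthonormal basis of a Hilbert space $\mathcal H$, and suppose that the scores $\xi_d=\langle X,\nu_d\rangle$ of the input satisfy $|\xi_d|\le s_d$. \citet{jiao} defines the sensitivity $w_d$ of a functional from its first $m$ derivatives along $\nu_d$, and measures the importance of the $d$-th coordinate by $w_ds_d$. These products and the network size determine an effective dimension $D_0$ and a resolution $h$, recalled in \eqref{hD}. For $w_ds_d\asymp\exp(-cd^\rho)$, that paper places the worst-case approximation error between constant multiples of $h^m$ and $D_0^mh^m$.

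The upper bound uses more than the sensitivities. Assumption~2 of \citet{jiao} requires every mixed derivative of order at most $m$ to be bounded by the corresponding product of sensitivities. This is a condition on all $m$-way interactions, although the resulting rate mentions only quantities attached to single coordinates. It is therefore natural to ask whether the sensitivities alone give the same rate and, if they do not, how many coordinates must be controlled jointly.

In a fixed dimension this question does not affect rates. Pure derivatives determine the order of approximation on a box \citep{nikolskii}, and \citet{dai} studied the underlying directional Whitney inequality on general domains. Optimal and nearly optimal ReLU rates in a fixed dimension are due to \citet{yarotsky}, \citet{lu}, \citet{siegel} and \citet{nagler}. For functional inputs, however, the dimension grows with the network, so the dependence of constants on the dimension becomes part of the rate. The closest results of this kind assume smoothness across coordinates. \citet{brudnyi} estimated Whitney constants with differences in all directions, and \citet{krieg} found the dimension dependence of uniform recovery for even smoothness when all mixed derivatives are bounded. We know of no corresponding results when mixed derivatives are left free.

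We answer the question by studying the worst-case error $E_k$ when only derivatives involving at most $k$ distinct coordinates are bounded on the input domain. Thus $k=1$ uses the sensitivities alone, and $k=m$ is the setting of \citet{jiao}. Let $k^*$ be the least $k$ for which $E_k\asymp E_m$. For $m\ge2$ we obtain the following values.
\begin{center}
\begin{tabular}{ll}
\toprule
Decay of $w_ds_d$ & Critical order $k^*$\\
\midrule
$\exp(-cd^\rho)$, $\rho\ge1$ & $1$\\
$\exp(-cd^\rho)$, $0<\rho<1$ & $1$ if $m=2$, and $2$ if $m\ge3$\\
$\exp(-e^{\beta\sqrt{\log d}})$, $\beta>0$ & $\lceil me^{-\beta^2/2}\rceil$, if $me^{-\beta^2/2}$ is a noninteger above $1$\\
$d^{-\sigma}$, $\sigma>1$ & $m$\\
\bottomrule
\end{tabular}
\end{center}
In the first, second and fourth rows we determine every $E_k$ up to constant factors. In particular, the gap in \citet{jiao} closes at $D_0^{m/2}h^m$, and pairwise bounds already attain this order. With the sensitivities alone, the error can exceed even $D_0^mh^m$ by an unbounded factor.

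Section~\ref{prelim} defines the functional and network classes. Section~\ref{analysis} states general upper and lower bounds and applies them to each decay regime. Section~\ref{conclusion} discusses what remains open. All proofs are in the appendix.

\section{Preliminaries}
\label{prelim}

\subsection{Basis Representation and Smoothness Classes}

Let $\{s_d\}$ and $\{w_d\}$ be positive sequences such that $\sum_ds_d^2<\infty$ and
\[
a_d\coloneqq w_ds_d
\]
is non-increasing and summable. We identify $X\in\mathcal H$ with its scores and write $\Omega=\prod_{d\ge1}[-s_d,s_d]$. For a finite multi-index $\bm\alpha$, let $\|\bm\alpha\|_0$ be the number of its nonzero entries. An integer $m\ge2$ is fixed throughout.

\begin{definition}
\label{class}
For $1\le k\le m$, the class $\mathcal C^m_k(\Omega,\bm w)$ consists of the $m$-times continuously Fr\'echet differentiable $f\colon\mathcal H\to\mathbb R$ such that
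\[
\sup_{\Omega}|\partial^{\bm\alpha}f|\le\prod_{d\ge1}w_d^{\alpha_d}
\qquad\text{whenever }\|\bm\alpha\|_1\le m\text{ and }\|\bm\alpha\|_0\le k.
\]
\end{definition}

The classes decrease as $k$ increases. Up to scaling and an additive constant, $\mathcal C^m_m(\Omega,\bm w)$ is the class of \citet{jiao}. As in Assumption~2 of that paper, the bounds are imposed on $\Omega$. Suprema over all of $\mathcal H$ would exclude even quadratic functionals; we return to them in Remark~\ref{global}.

We work in the variables $x_d=w_d\xi_d$. Then $f$ becomes a function $g$ on $Q=\prod_{d\ge1}[-a_d,a_d]$, and the bounds read $|\partial^{\bm\alpha}g|\le1$. Put
\[
Q_n=\prod_{d\le n}[-a_d,a_d],\qquad g_n(\bm x)=g(x_1,\ldots,x_n,0,0,\ldots),\qquad H(n)=\sum_{d>n}a_d .
\]
We write $\|\cdot\|$ for the supremum norm on the relevant box. Since $\|g_d-g_{d-1}\|\le a_d$ and $g_n\to g$ pointwise,
\begin{equation}
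\label{trunc}
\|g-g_n\|\le H(n).
\end{equation}

\subsection{Network Class}

Let $\mathcal F_{W,M}$ be the class of fully connected ReLU networks with at most $M$ hidden layers of width at most $W$, arbitrary real weights, and finitely many scores as input. Define
\[
\mathcal A=WM,\qquad t=\log\mathcal A^2,\qquad
E_k=\sup_{f\in\mathcal C^m_k(\Omega,\bm w)}\ \inf_{\phi\in\mathcal F_{W,M}}\ \sup_{\Omega}|f-\phi| .
\]
Thus $E_1\ge\cdots\ge E_m$. We exclude extremely narrow and extremely shallow networks.

\begin{assumption}
\label{ass1}
For a fixed $\eta\in(0,1)$, we have $W\ge\mathcal A^\eta$ and $M\ge\log^3t$.
\end{assumption}

Every statement involving $t$ is made for sufficiently large $\mathcal A$. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$, and the generic constant $C$, may depend on $m$, $\eta$ and $\{a_d\}$, but not on $W$, $M$ or $f$.

\section{Error Analysis}
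\label{analysis}

\subsection{Coordinatewise decay}

Define the resolution $h>0$ and the effective dimension $D_0$ by
\begin{equation}
\label{hD}
\sum_{d\colon a_d>h}\log(a_d/h)=t,\qquad D_0=\#\{d\colon a_d>h\}.
\end{equation}
With $\Psi(D)=\sum_{d\le D}\log(1/a_d)$, the sum in \eqref{hD} equals $\max_D\{D\log(1/h)-\Psi(D)\}$. Hence
\begin{equation}
\label{hmin}
\log(1/h)=\min_{D\ge1}\frac{t+\Psi(D)}{D}=\frac{t+\Psi(D_0)}{D_0}.
\end{equation}
These are the quantities of \citet{jiao}, with the threshold $2$ in the definition of $D_0$ replaced by $1$. The logarithm of the number of cells of half-width $\delta$ will be bounded by
\[
N(\delta)=\sum_{d\colon a_d>\delta}\log(6a_d/\delta).
\]
The next assumption covers the first three rows of the table. Polynomial decay is treated separately.

\begin{assumption}
\label{ass2}
We have $a_d\asymp e^{-\psi(d)}$ for some $\psi\in C^1[1,\infty)$ such that $\kappa(x)=x\psi'(x)$ is positive and non-decreasing, $\kappa(2x)\lesssim\kappa(x)$, and $\kappa(x)/\log^3x\to\infty$.
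\end{assumption}

\begin{proposition}
\label{decay}
Suppose that Assumption~\ref{ass2} holds. Put $q=\lceil D_0/\log t\rceil$ and $D_\pm=D_0\pm q$.
\begin{itemize}
\item[(i)] We have $t\asymp D_0\kappa(D_0)$, $\log D_0\asymp\log t$, $D_0=o(t/\log^3t)$, and
\[
t/D_0\lesssim\log(1/h)\lesssim(t/D_0)\log t.
\]
\item[(ii)] We have $H(d)\lesssim da_d$, and $H(\lfloor t^{p_0}\rfloor)\le h^m$ for some constant $p_0\ge1$.
\item[(iii)] For some constant $c_1>0$, the number $\Gamma=\exp\{c_1t/(D_0\log t)\}$ satisfies $H(D_+)\le h/\Gamma$ and
\begin{equation}
\label{saving}
N(\delta)\le t-D_-\log\frac{\delta}{6h}\qquad\text{for }6h\le\delta\le\Gamma h .
\end{equation}
\end{itemize}
\end{proposition}

By (i), $\Gamma$ exceeds every fixed power of $t$, while $\Gamma=h^{-o(1)}$ and $h=\mathcal A^{-o(1)}$.

\subsection{Approximation framework}

A multivariate Taylor expansion is unavailable without mixed derivatives, so we approximate in one coordinate at a time. The difficulty is that the norms of the univariate operators multiply. Piecewise linear interpolation $L_K$ at $K+1$ equally spaced nodes of $[-1,1]$ has norm one, but it exploits only two derivatives. Polynomial interpolation $\Pi_r$ at $r$ equally spaced nodes exploits $r$ derivatives, but its norm exceeds one for $r\ge3$. We combine them as
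\[
U_{r,K}=
\begin{cases}
L_K,& r\le2,\\
L_K+\Pi_r-L_K\Pi_r,& 3\le r\le m.
\end{cases}
\]
Such Boolean sums are classical \citep{cao}, as is the telescoping estimate that we use for tensor products; see \citet{gonska}. What matters here is that $\|U_{r,K}\|\le1+\gamma K^{-2}$, where $\gamma=\gamma(m)$ is the constant of Lemma~\ref{lem:U}. In $n$ variables, errors are therefore amplified by at most $\exp(\gamma n/K^2)$. The following proposition shows that no linear space avoids an amplification of this form.

\begin{proposition}
\label{cube}
Let $m\ge3$ and let $n,K\ge1$ be integers. Let $\omega(n,K)$ be the Kolmogorov width of order $K^n$, in the bounded functions with the supremum norm, of
\[
\{v\in C^m([-1,1]^n)\colon\|\partial_d^mv\|\le1\text{ for }d=1,\ldots,n\}.
\]
Put $\lambda=\sqrt n/K$. There are $c_m,C_m>0$, depending only on $m$, such that
\[
c_m\lambda^me^{c_m\lambda^2}\le\omega(n,K)\le C_m\lambda^me^{C_m\lambda^2},
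\]
where the upper bound requires $K\ge2m+2$.
\end{proposition}

For small $\lambda$, the order $\lambda^m$ is the one that \citet{krieg} found for uniform recovery when $m$ is even and all derivatives up to order $m$ are bounded. The exponential factor has no counterpart there. Polynomials of degree less than $m$ in each variable form a space of dimension $m^n$. Taking $K=m$ thus shows that the directional Whitney constant \citep{dai} of $[-1,1]^n$, for the coordinate directions and the uniform norm, is at least exponential in $n$ for every $m\ge3$.

To pass to networks, we apply a tensor product of the operators $U_{r,K}$ on each cell of a grid and store all its coefficients in one table.

\begin{proposition}
\label{net}
Suppose that Assumption~\ref{ass1} holds, and fix $p\ge1$. Let $\mathcal I$ be a finite set of indices, and let $v$ be a $C^m$ function on $\prod_{d\in\mathcal I}[-a_d,a_d]$ with $\|v\|\le2^m$. Choose $\delta\in(0,1]$ and integers $1\le r_d\le m$ and $K_d\ge1$ for $d\in\mathcal I$. Put $b_d=\min(a_d,\delta)$ and $\mathcal K=\sum_{d\in\mathcal I}\log(K_d+m+1)$, and suppose that
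\begin{equation}
\label{budget}
\mathcal K+\log(1/\delta)\le t/\log t,\qquad N(\delta)+\mathcal K\le t-\log^2t .
\end{equation}
Then some network $\phi$ of width at most $W/t^p$ and depth at most $M$ satisfies
\begin{equation}
\label{neterror}
\|v-\phi\|\le\mathcal A^{-\eta/10}+\gamma\sum_{d\in\mathcal I}\Lambda_dK_d^{-\min(r_d,2)}\,b_d^{r_d}\|\partial_d^{r_d}v\|,
\end{equation}
where $\Lambda_d=1$ if $r_d\le2$, and $\Lambda_d=\exp\bigl(\gamma\sum_{j\in\mathcal I,\,j<d,\,r_j\ge3}K_j^{-2}\bigr)$ otherwise.
\end{proposition}

Mixed derivatives enter only through a decomposition of $g$ into pieces, each of which is handled by Proposition~\ref{net}. Pairwise bounds show that the effect of the coordinates beyond $D_+$ varies slowly in the leading coordinates, so it can be approximated on much larger cells. Bounds on $k$ coordinates allow the farthest coordinates to be handled by an anchored expansion \citep{kuo} of order $k-1$.

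\begin{theorem}
\label{upper}
Suppose that Assumptions~\ref{ass1} and~\ref{ass2} hold, and let $n_1=\lfloor t/\log^3t\rfloor$. Then
\[
E_k\lesssim D_0^{m/2}h^m+H(n_1)^k\quad(2\le k\le m),\qquad E_1\lesssim\Gamma h^m+H(n_1).
\]
\end{theorem}

There are three different obstructions to approximation.

\begin{theorem}
\label{lower}
Let $\mathcal F$ be any class of functions on $\Omega$ whose restriction to $\{\xi_d=0\text{ for }d>n\}$ has pseudo-dimension at most $V$. Let $\varepsilon_k$ be its worst-case uniform error on $\mathcal C^m_k(\Omega,\bm w)$, and let $0<\delta\le1$. The following hold with constants depending only on $m$.
\begin{itemize}
\item[(a)] If $V<\prod_{d\le n}\{\sqrt n\,a_d/(5\delta)\}$, then $\varepsilon_k\gtrsim\delta^m$ for every $k$.
\item[(b)] If $V<e^{n/8}$ and $na_n\le1$, then $\varepsilon_k\gtrsim(na_n)^k$ for every $k$.
\item[(c)] If $1\le D<n$, $\delta^m\le a_n^2\le e^{-2}$, and
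\begin{equation}
\label{count}
V<\left\{\frac{n-D}{800\,m\log(1/a_n)}\right\}^{(n-D)/2}\prod_{d\le D}\frac{\sqrt D\,a_d}{5\delta},
\end{equation}
then $\varepsilon_1\gtrsim\delta^m$.
\end{itemize}
\end{theorem}

Part (a) uses radial bumps, as in \citet{krieg}. Part (b) uses multilinear functions, for which every repeated derivative vanishes; a related first-order obstruction on the discrete cube appears in \citet{ivanisvili}. Part (c) uses a new bump, which is quadratic in each variable except where it is exponentially small.

A ReLU architecture with $S$ parameters and depth $M$ has pseudo-dimension $O(SM\log S)$ \citep{bartlett}. For $\mathcal F_{W,M}$ and $n\le W$, we may therefore take $\log V=t+O(\log t)$. Under Assumption~\ref{ass1}, part (b) with $n=\lceil9t\rceil$ gives
\begin{equation}
\label{lowb}
E_k\gtrsim(t\,a_{\lceil9t\rceil})^k,
\end{equation}
since $na_n\to0$. If Assumption~\ref{ass2} also holds, take $n=D_0$ and $\delta=\sqrt{D_0}\,h/10$ in part (a). The product then equals $2^{D_0}e^t>V$, and so
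\begin{equation}
\label{lowa}
E_k\gtrsim D_0^{m/2}h^m .
\end{equation}

\subsection{Exact Error under Generalized Exponential Decay}

\begin{theorem}
\label{exp}
Suppose that Assumption~\ref{ass1} holds and that $w_ds_d\asymp\exp(-cd^\rho)$ with $c,\rho>0$. Put
\[
\theta=\max(1-\rho,0)\,\bigl\{(m/2)^{1/\rho}-1\bigr\}.
\]
Then $D_0\asymp t^{1/(\rho+1)}$, and
\[
E_1\asymp D_0^{m(1+\theta)/2}h^m,\qquad E_2\asymp\cdots\asymp E_m\asymp D_0^{m/2}h^m .
\]
For $\rho\le1$, moreover, $h^m\asymp\exp\{-c't^{\rho/(\rho+1)}\}$, where $c'=mc^{1/(\rho+1)}\{(\rho+1)/\rho\}^{\rho/(\rho+1)}$.
\end{theorem}

For $m\ge3$, ordinary exponential decay is thus the exact boundary at which mixed-derivative bounds become unnecessary. When $\theta>1$, the bound $D_0^mh^m$ fails without them. For example, $m=4$ and $\rho=1/2$ give $E_1\asymp D_0^5h^4$ and $E_2\asymp D_0^2h^4$.

The exponent $\theta$ can be read off from Proposition~\ref{cube}. Consider the coordinates with $a_d^m<h^m<a_d^2$, that is, roughly those with $D_0<d<(m/2)^{1/\rho}D_0$. In any one of them a linear function is too crude, while a polynomial of degree $m-1$ is more accurate than needed, typically by a factor $\exp(CD_0^\rho)$. With $K$ nodes per coordinate, this margin has to absorb an amplification $\exp(CD_0/K^2)$. For $\rho<1$, each of these coordinates therefore needs about $D_0^{(1-\rho)/2}$ nodes, and this capacity is taken from the leading coordinates.

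\begin{remark}
\label{global}
The definition of $w_d$ in \citet{jiao} takes suprema over $\mathcal H$. If the bounds of Definition~\ref{class} with $k=1$ are imposed on all of $\mathcal H$, the worst-case error in the setting of Theorem~\ref{exp} has order $D_0^{m/2}h^m$ for every $\rho>0$. The factor $D_0^{m\theta/2}$ can thus be removed either by pairwise bounds on $\Omega$ or by sensitivity bounds on the whole space. The proof follows that of Theorem~\ref{exp} in the appendix.
\end{remark}

\subsection{Approximation Error under Slower Decay}

Under generalized exponential decay, $k$ affects only a power of $t$. Under slower decay it changes the leading exponent.

\begin{theorem}
\label{slow}
Suppose that Assumption~\ref{ass1} holds, and let $1\le k\le m$.
\begin{itemize}
\item[(a)] If $w_ds_d\asymp\exp(-e^{\beta\sqrt{\log d}})$ with $\beta>0$, then
\[
\log(1/E_k)=\bigl\{\min(k,\,me^{-\beta^2/2})+o(1)\bigr\}\,e^{\beta\sqrt{\log t}} .
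\]
If also $k\ge2$ and $k>me^{-\beta^2/2}$, then $E_k\asymp D_0^{m/2}h^m$.
\item[(b)] If $w_ds_d\asymp d^{-\sigma}$ with $\sigma>1$, then $E_k\asymp t^{-k(\sigma-1)}$.
\end{itemize}
\end{theorem}

Theorems~\ref{exp} and~\ref{slow} give the table in the introduction. Since $me^{-\beta^2/2}$ takes every value in $(0,m)$, each of $1,\ldots,m$ is the critical order for some decay profile. In part (b), the smoothness $m$ does not appear in the rate at all.

\section{Conclusion}
\label{conclusion}

The products $w_ds_d$ do not by themselves determine how well ReLU networks approximate a smooth functional. The error also depends on the number of coordinates whose derivatives are controlled jointly, and slower decay requires a larger number. One coordinate is enough under exponential decay, two are enough under stretched-exponential decay, and all $m$ are needed under polynomial decay.

Some questions remain. In Theorem~\ref{slow}(a), we determine only the logarithm of $E_k$ when $k=1$ or $k\le me^{-\beta^2/2}$. This leaves two consecutive candidates for $k^*$ when $me^{-\beta^2/2}$ is an integer or is below one. Our networks use bit extraction with unrestricted weights, and we have not studied bounded weights or estimation from noisy data.

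\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\theHequation}{appendix.A.\arabic{equation}}

\section*{Appendix}

Lemmas~\ref{lem:U}--\ref{lem:real} are stated and proved at the end. They do not use any of the propositions or theorems.

\begin{proof}[Proof of Proposition~\ref{decay}]
Write $\kappa_0=\kappa(D_0)$. We have $D_0\to\infty$ and $a_{D_0+1}\le h<a_{D_0}$. For $j\le d$, the monotonicity of $\kappa$ gives
\begin{equation}
\label{ratio}
\kappa(j)\log(d/j)-C\le\log(a_j/a_d)\le\kappa(d)\log(d/j)+C .
\end{equation}

(i) The $j$-th term of $t=\sum_{j\le D_0}\log(a_j/h)$ is positive and at most $\kappa(D_0+1)\log\{(D_0+1)/j\}+C$. For $j\le D_0/2$ it is at least $\log(a_{\lfloor D_0/2\rfloor}/a_{D_0})\gtrsim\kappa_0$. Summing gives $t\asymp D_0\kappa_0$, and the term $j=1$ gives $\kappa_0\lesssim\log(1/h)\lesssim\kappa_0\log D_0$. The doubling condition implies $\kappa_0\le D_0^C$. Hence $\log D_0\asymp\log t$ and $\kappa_0/\log^3t\to\infty$, which completes (i).

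(ii) Eventually $\kappa\ge2$, so \eqref{ratio} gives $a_j\lesssim a_d(d/j)^2$ for $j>d$. Thus $H(d)\lesssim da_d$. For $n=\lfloor t^{p_0}\rfloor$, \eqref{ratio} with $j=D_0+1$ then gives $H(n)\lesssim t^{p_0-(p_0-1)\kappa_0}h$. Since $\log(1/h)\lesssim\kappa_0\log t$, this is at most $h^m$ when the constant $p_0$ is large.

(iii) By \eqref{ratio}, both $\log(a_{D_-}/a_{D_0})$ and $\log(a_{D_0+1}/a_{D_+})$ are $\gtrsim\kappa_0/\log t\asymp t/(D_0\log t)$, and this quantity grows faster than $\log t$. With (ii), a small $c_1$ therefore gives $a_{D_-}>\Gamma h$ and $H(D_+)\le h/\Gamma$. For $6h\le\delta\le\Gamma h$, the number $D$ of indices with $a_d>\delta$ lies in $[D_-,D_0]$. Hence
\[
N(\delta)=\sum_{d\le D}\log(a_d/h)-D\log\frac{\delta}{6h}\le t-D_-\log\frac{\delta}{6h}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{cube}]
For the upper bound, suppose first that $\lambda>1/(m+3)$. Apply $U_{m,K'}$ in every coordinate with $K'=K-m-1\ge K/2$. By Lemma~\ref{lem:U}, the range has dimension at most $K^n$, and the error is at most $4\gamma\lambda^2e^{4\gamma\lambda^2}\lesssim\lambda^me^{4\gamma\lambda^2}$.

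If $\lambda\le1/(m+3)$, divide each side into $\ell=\lfloor1/\{(m+3)\lambda\}\rfloor\gtrsim1/\lambda$ equal parts, and use $K'=\lceil\sqrt n\rceil$ on each subcube. The dimension is at most $\{\ell(K'+m+1)\}^n\le K^n$. After rescaling, Lemma~\ref{lem:U} bounds the error by $\gamma e^\gamma\ell^{-m}\lesssim\lambda^m$.

For the lower bound, put $R=\lambda/10$. Lemma~\ref{lem:bump} gives more than $K^n$ points $\bm z$ in the cube at mutual distances at least $2R$. Attach to $\bm z$ the function $R^m\varphi((\bm y-\bm z)/R)$ if $R<1$, and $e^{R^2/32}F_{\bm z}$ if $R\ge1$. These functions have disjoint supports, and their pure $m$-th derivatives are bounded in terms of $m$. After division by a constant, all their signed sums belong to the class.

On a space of dimension at most $K^n$, the evaluations at the points $\bm z$ satisfy a nontrivial relation $\sum_{\bm z}c_{\bm z}u(\bm z)=0$. The signed sum with the signs of the $c_{\bm z}$ is therefore at a distance from that space of at least the common height of the bumps. This height is $\gtrsim R^me^{R^2/64}$ in both cases.
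\end{proof}

\begin{proof}[Proof of Proposition~\ref{net}]
Take any box with half-widths $b_d$ inside the domain of $v$, rescale it to $[-1,1]^{\mathcal I}$, and apply $U_{r_d,K_d}$ in coordinate $d$. By Lemma~\ref{lem:U}, the error on this box is at most the second term of \eqref{neterror}. The approximant is a combination of at most $J=e^{\mathcal K}$ products of the functions $u_i/\gamma$, and these products do not depend on the box. Each factor is bounded by one and is $K_d$-Lipschitz. The coefficients are at most $2^m\gamma^{|\mathcal I|}$ in absolute value.

By the first condition in \eqref{budget}, we have $|\mathcal I|\le t/\log t$, and all of $J$, $K_d$, $2^m\gamma^{|\mathcal I|}$ and $a_d/b_d$ are at most $\mathcal A^{\eta/10}$. The second condition implies \eqref{realbudget}. Lemma~\ref{lem:real}, applied to the coordinates in $\mathcal I$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
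Let $n=\lfloor t^{p_0}\rfloor$, so that $D_+\le n_1\le n$ and $\|g-g_n\|\le h^m$. Fix $p$ with $n^m+2\le t^p$. We approximate at most $n^m+2$ functions by Proposition~\ref{net} and add the networks in parallel, which gives a member of $\mathcal F_{W,M}$. The terms $\mathcal A^{-\eta/10}$ contribute $o(h^m)$ in total, so we omit them below. In each application, the first condition in \eqref{budget} follows from Proposition~\ref{decay}(i) and $\mathcal K=O(n_1\log t)=O(t/\log^2t)$.

\textbf{Step 1 (Leading coordinates).}
Apply Proposition~\ref{net} to $g_{D_+}$ with $r_d=m$, $K_d=\lceil\sqrt{D_0}\rceil$ and $\delta=\mu\sqrt{D_0}\,h$, where $\mu\ge1$ is a constant. Since $q\log D_0=O(D_0)$, inequality \eqref{saving} gives
\[
N(\delta)+\mathcal K\le t-D_-\log\frac{\mu\sqrt{D_0}}{6}+D_+\log(\sqrt{D_0}+m+2)\le t-\tfrac12D_0\log\mu+CD_0,
\]
with $C$ independent of $\mu$. For large $\mu$ this is at most $t-D_0\le t-\log^2t$. We have $\sum_dK_d^{-2}\le2$, so $\Lambda_d\le e^{2\gamma}$ and the error is $O(\delta^m)=O(D_0^{m/2}h^m)$.

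\textbf{Step 2 (Larger cells).}
From now on use $\delta=\Gamma^{1/m}h$ and $K_d=|\mathcal I|$, for index sets with $|\mathcal I|\le n_1+m$. By \eqref{saving}, $t-N(\delta)\gtrsim t/\log t$. Since $\mathcal K=O(t/\log^2t)$, condition \eqref{budget} holds. Also $\Lambda_d\le e^\gamma$, so a function $v$ is approximated with error
\begin{equation}
\label{coarse}
O\Bigl(\max_{d\in\mathcal I}b_d^{r_d}\|\partial_d^{r_d}v\|\Bigr).
\end{equation}
For $v=g_{n_1}$ and $r_d=m$, this is $O(\Gamma h^m)$. Together with \eqref{trunc}, it proves the bound for $E_1$.

Now let $k\ge2$ and $v=g_{n_1}-g_{D_+}$. For $d\le D_+$ take $r_d=m-1$. The bounds $|\partial_j\partial_d^{m-1}g|\le1$ give
\begin{equation}
\label{pair}
\|\partial_d^{m-1}v\|\le\sum_{D_+<j\le n_1}\|\partial_d^{m-1}(g_j-g_{j-1})\|\le H(D_+)\le h/\Gamma .
\end{equation}
For $d>D_+$ take $r_d=m$, and use $b_d\le h/\Gamma$ and $\|\partial_d^mv\|\le1$. The error \eqref{coarse} is then $O(\Gamma^{-1/m}h^m)$.

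\textbf{Step 3 (Remaining coordinates).}
Let $T=\{n_1+1,\ldots,n\}$. Let $\pi_d$ be the operator that sets $x_d=0$, put $\Delta_d=\mathrm{Id}-\pi_d$, and write $\pi_S$ and $\Delta_S$ for products over a set $S$. Expand $\prod_{d\in T}(\pi_d+\Delta_d)$, and group the terms with at least $k$ factors $\Delta_d$ according to the first $k$ of them. This gives
\[
g_n=g_{n_1}+\sum_{\substack{S\subseteq T\\1\le|S|<k}}v_S+\sum_{\substack{S\subseteq T\\|S|=k}}\Delta_S\,\pi_{\{d\in T\setminus S\colon d<\max S\}}\,g_n,
\qquad v_S=\Delta_S\,\pi_{T\setminus S}\,g_n .
\]
The operator $\Delta_d$ integrates $\partial_d$ over an interval of length at most $a_d$. The last sum is therefore bounded by $\sum_{|S|=k}\prod_{d\in S}a_d\le H(n_1)^k$, and we discard it.

Let $1\le|S|=s<k$. The function $v_S$ depends on the coordinates in $\{1,\ldots,n_1\}\cup S$, and $\|v_S\|\le2^s$. For $d\le n_1$ take $r_d=m-s\ge1$. A derivative of order $m$ in $s+1\le k$ coordinates gives $\|\partial_d^{m-s}v_S\|\le(h/\Gamma)^s$, and so
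\[
b_d^{m-s}\|\partial_d^{m-s}v_S\|\le\Gamma^{(m-s)/m-s}h^m\le\Gamma^{-1/m}h^m .
\]
For $d\in S$ take $r_d=m-s+1$. Since $\partial_d\Delta_d=\partial_d$, we have $\|\partial_d^{r_d}v_S\|\le(h/\Gamma)^{s-1}$, and also $b_d\le h/\Gamma$. By \eqref{coarse}, each $v_S$ is approximated with error $O(\Gamma^{-1/m}h^m)$. There are at most $n^m$ sets $S$, and $\Gamma$ exceeds every power of $t$, so these errors add up to $o(h^m)$. Adding the three steps proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
In each part we find more than $V$ points of $Q_n$ and a height $\varepsilon>0$ such that every assignment of the values $\pm\varepsilon$ to these points is realized by a member of the class. If $\varepsilon_k<\varepsilon$, then $\mathcal F$ realizes every sign pattern on the points, which is impossible. All functions below are smooth on $\mathbb R^n$, so they define smooth functionals on $\mathcal H$. We use $\chi$, $\varphi$ and $F_{\bm z}$ from Lemma~\ref{lem:bump}, and $c_0$ denotes a small constant depending only on $m$.

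(a) Lemma~\ref{lem:bump} gives more than $V$ points $\bm z\in Q_n$ at mutual distances at least $2\delta$. The summands of $c_0\delta^m\sum_{\bm z}\pm\varphi((\bm x-\bm z)/\delta)$ have disjoint supports, so all its derivatives of order at most $m$ are bounded by one.

(b) Let $\mathcal Z\subseteq\{-1,1\}^n$ be a maximal set with mutual Hamming distances at least $n/4$. By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most $2^ne^{-n/8}$ points, so $|\mathcal Z|\ge e^{n/8}$. On $[-1,1]^n$, the affine function $\ell_{\bm z}(\bm y)=1-\langle\bm y,\bm z\rangle/n$ equals $\|\bm y-\bm z\|_1/n$. Hence $\ell_{\bm z}+\ell_{\bm z'}\ge1/2$ there for distinct $\bm z,\bm z'\in\mathcal Z$, and the summands of
\[
G=\sum_{\bm z\in\mathcal Z}\pm\chi(4\ell_{\bm z})
\]
have disjoint supports in the cube. It follows that $G(\bm z)=\pm1$ and $|\partial^{\bm\alpha}G|\le Cn^{-\|\bm\alpha\|_1}$ on the cube for $\|\bm\alpha\|_1\le m$.

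Let $\widetilde G$ be the multilinear function that agrees with $G$ at the vertices. If some $\alpha_d\ge2$, then $\partial^{\bm\alpha}\widetilde G=0$. Otherwise, at each point of the cube, $\partial^{\bm\alpha}\widetilde G$ is an average of values of $\partial^{\bm\alpha}G$: one averages over $[-1,1]$ in the differentiated coordinates and takes a convex combination of the endpoints in the others. In this case $\|\bm\alpha\|_1=\|\bm\alpha\|_0$. Thus
\[
g(\bm x)=c_0(na_n)^k\,\widetilde G(x_1/a_1,\ldots,x_n/a_n)
\]
satisfies $|\partial^{\bm\alpha}g|\le(na_n)^{k-\|\bm\alpha\|_0}\le1$ on $Q_n$ whenever $\|\bm\alpha\|_0\le k$.

(c) Put $R^2=32m\log(1/a_n)$, so that $R\ge1$ and $e^{-R^2/32}=a_n^m$. Choose $2\delta$-separated points $\bm z\in Q_D$ and $2R$-separated points $\bm z'\in[-1,1]^{n-D}$ by Lemma~\ref{lem:bump}. The number of pairs $(\bm z,\bm z')$ is at least the right-hand side of \eqref{count}. The functions
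\[
\varphi\left(\frac{(x_1,\ldots,x_D)-\bm z}{\delta}\right)F_{\bm z'}\left(\frac{x_{D+1}}{a_{D+1}},\ldots,\frac{x_n}{a_n}\right)
\]
have disjoint supports and equal one at their centers. Consider a pure derivative of order $s\le m$ in $x_d$ on $Q_n$. For $d\le D$ it is at most $C\delta^{-m}$. For $d>D$ it is at most $Ca_n^{-2}$ if $s\le2$, and at most $Ca_n^{m-s}\le C$ if $s\ge3$. Since $\delta^m\le a_n^2$, every signed sum of these functions, multiplied by $c_0\delta^m$, belongs to the class with $k=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exp}]
Assumption~\ref{ass2} holds with $\kappa(x)=c\rho x^\rho$, so $D_0\asymp t^{1/(\rho+1)}$. From $a_{D_0+1}\le h<a_{D_0}$ we obtain
\begin{equation}
\label{logh}
\log(1/h)=cD_0^\rho+O(1+D_0^{\rho-1}).
\end{equation}
Fix $u\ge1$. Moving $d$ from $uD_0$ to $uD_0\pm q$ changes $cd^\rho$ by an amount of order $D_0^\rho/\log t$, which dominates both $\log t$ and the error in \eqref{logh}. With $H(d)\lesssim da_d$, this shows that for every fixed $p$,
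\begin{equation}
\label{levels}
a_d\ge t^ph^{u^\rho}\quad\text{if }d\le uD_0-q,\qquad H(d)\le h^{u^\rho}\quad\text{if }d\ge uD_0+q .
\end{equation}
In particular, $H(n_1)\le h^m$. For $k\ge2$ the result now follows from Theorem~\ref{upper} and \eqref{lowa}. For $k=1$, put $\tau=(m/2)^{1/\rho}$ and $\delta=\mu D_0^{(1+\theta)/2}h$, where $\mu$ is a constant.

\textbf{Step 1 (Lower bound).}
If $\theta=0$, use \eqref{lowa}. Otherwise $\rho<1$ and $\tau>1$. Apply Theorem~\ref{lower}(c) with $D=D_0$ and $n=\lfloor\tau D_0\rfloor-q$. By \eqref{levels}, $\delta^m\le a_n^2$. Since $\log(1/a_n)\asymp D_0^\rho$, the logarithm of the right-hand side of \eqref{count} is
\[
\frac{n-D_0}{2}\{(1-\rho)\log D_0+O(1)\}+t-D_0\log(5\mu)-\frac\theta2D_0\log D_0 .
\]
Here $n-D_0=(\tau-1)D_0+O(q)$ and $q\log D_0=O(D_0)$. The terms of order $D_0\log D_0$ cancel, leaving $t+D_0\log(1/\mu)+O(D_0)$ with a constant independent of $\mu$. For small $\mu$ this exceeds $\log V=t+O(\log t)$. Hence $E_1\gtrsim\delta^m$.

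\textbf{Step 2 (Upper bound).}
Let $D_1=\lceil\tau D_0\rceil+q$ and $n=\lceil m^{1/\rho}D_0\rceil+q$. By \eqref{levels}, $H(D_1)^2\le h^m$ and $\|g-g_n\|\le H(n)\le h^m$. By \eqref{logh}, there is a constant $c_2>0$ with
\begin{equation}
\label{margin}
\log(h/a_d)\ge c_2(d-D_0)D_0^{\rho-1}\qquad\text{for }D_+<d\le D_1 .
\end{equation}
Let $K$ be the least positive integer with $\gamma K^{-2}\le c_2D_0^{\rho-1}$, so that $K\asymp D_0^{\max(1-\rho,0)/2}$. Apply Proposition~\ref{net} to $g_n$ with
\[
(r_d,K_d)=
\begin{cases}
(m,\lceil\sqrt{D_0}\rceil),& d\le D_+,\\
(m,K),& D_+<d\le D_1,\\
(2,1),& D_1<d\le n.
\end{cases}
\]
Then $\mathcal K=\frac{1+\theta}{2}D_0\log D_0+O(D_0)$, and the first condition in \eqref{budget} holds. For $\mu\ge1$, inequality \eqref{saving} gives $N(\delta)+\mathcal K\le t-\frac12D_0\log\mu+CD_0$. The second condition therefore holds for large $\mu$.

In the sum in \eqref{neterror}, the first group contributes $O(\delta^m)$, because $\sum_{d\le D_+}K_d^{-2}\le2$. In the second group, $\log\Lambda_d\le2\gamma+\gamma(d-D_0)K^{-2}$, so \eqref{margin} gives $\Lambda_da_d\le e^{2\gamma}h$. This group contributes $O(hH(D_+)^{m-1})=O(h^m)$. In the third group $\Lambda_d=1$, and the contribution is $O(H(D_1)^2)=O(h^m)$. Only pure derivatives were used, so $E_1\lesssim\delta^m$.

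\textbf{Step 3 (Explicit form).}
For $\rho\le1$ we have $\Psi(D)/D=cD^\rho/(\rho+1)+O(1)$. The function $x\mapsto t/x+cx^\rho/(\rho+1)$ has minimum $c't^{\rho/(\rho+1)}/m$, attained at $x^{\rho+1}=(\rho+1)t/(c\rho)$. Its derivative is $O(1)$ within distance one of this point. By \eqref{hmin}, $m\log(1/h)=c't^{\rho/(\rho+1)}+O(1)$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{global}]
The functions in the proof of Theorem~\ref{lower}(a) satisfy the derivative bounds everywhere, so \eqref{lowa} still holds. For the upper bound, $H(n_1)\le h^m$, and it suffices to carry out Steps 1 and 2 in the proof of Theorem~\ref{upper}. There, mixed derivatives occur only in \eqref{pair}.

We use a classical embedding \citep{nikolskii}. If $u\in C^m(\mathbb R^2)$ and $u$, $\partial_1^mu$, $\partial_2^mu$ are bounded by one, then $\partial_1^{m-1}u$ has modulus of continuity $O(s\log(e/s))$ for $0<s\le1$. Indeed, the $i$-th Littlewood--Paley block of $u$ is $O(2^{-im})$, and Bernstein's inequality bounds the modulus by $C\sum_{i\ge0}\min(s,2^{-i})$.

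Apply this in the variables $(x_d,x_j)$. The $j$-th summand of \eqref{pair} is then $O(a_j\log(e/a_j))=O(t^\rho a_j)$. The error in Step 2 becomes $O(t^\rho\Gamma^{-1/m}h^m)=o(h^m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{slow}]
(a) For $\psi(x)=e^{\beta\sqrt{\log x}}$ we have $\kappa(x)=\beta\psi(x)/(2\sqrt{\log x})$. Assumption~\ref{ass2} holds after $\psi$ is modified on a bounded interval. From $t\asymp D_0\kappa(D_0)$,
\[
\log t-\log D_0=\beta\sqrt{\log D_0}+O(\log\log t),
\]
and hence $\sqrt{\log t}-\sqrt{\log D_0}\to\beta/2$. It follows that $\log(1/h)\sim\psi(D_0)\sim e^{-\beta^2/2}\psi(t)$. On the other hand, $\psi(n_1)\sim\psi(\lceil9t\rceil)\sim\psi(t)$ and $\log t=o(\psi(t))$. Since $\Gamma=h^{-o(1)}$ and $H(n_1)\lesssim n_1a_{n_1}$, Theorem~\ref{upper}, \eqref{lowb} and \eqref{lowa} give the formula for $\log(1/E_k)$. If $k>me^{-\beta^2/2}$, then $H(n_1)^k=o(h^m)$, so for $k\ge2$ Theorem~\ref{upper} matches \eqref{lowa}.

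(b) The lower bound is \eqref{lowb}. For the upper bound, every derivative of order at most $k$ involves at most $k$ coordinates. We can therefore use local Taylor polynomials of degree $k-1$, as in \citet{jiao}. Let $n=\lceil t^k\rceil$, $D=\lfloor c_3t\rfloor$ and $b_d=\min(a_d,a_D)$. For a small constant $c_3>0$,
\[
\sum_{d\colon b_d<a_d}\log(6a_d/b_d)\le\sum_{d\le D}\{\sigma\log(D/d)+C\}\le t/2 .
\]
On any box with half-widths $b_d$ in $Q_n$, the Taylor polynomial of $g_n$ at the center has error at most
\[
\Bigl(\sum_{d\le n}b_d\Bigr)^k\le\{Da_D+H(D)\}^k\lesssim t^{-k(\sigma-1)} .
\]
In the rescaled variables it has at most $(n+1)^k$ monomials, with coefficients bounded by one. Lemma~\ref{lem:real} thus applies, and $H(n)\lesssim t^{-k(\sigma-1)}$ completes the proof.
\end{proof}

\begin{lemma}[Tensor approximation from pure derivatives]
\label{lem:U}
There is $\gamma=\gamma(m)\ge1$ with the following properties for $1\le r\le m$ and $K\ge1$. We have $U_{r,K}v=\sum_iv(y_i)u_i$ with at most $K+m+1$ terms, where $\|u_i\|\le\gamma$ and $u_i$ is $\gamma K$-Lipschitz. If $U_d$ denotes $U_{r_d,K_d}$ acting in coordinate $d$, then for $v\in C^m([-1,1]^n)$,
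\[
\|v-U_1\cdots U_nv\|\le\gamma\sum_{d\le n}\Lambda_dK_d^{-\min(r_d,2)}\|\partial_d^{r_d}v\|,
\]
with $\Lambda_d$ as in Proposition~\ref{net}.
\end{lemma}

\begin{proof}
In one variable, $\|L_K\|=1$, $\|v-L_Kv\|\le K^{-1}\|v'\|$ and $\|v-L_Kv\|\le K^{-2}\|v''\|$. Let $r\ge3$, and let $l_1,\ldots,l_r$ be the Lagrange polynomials of $\Pi_r$. The functions $u_i$ are the $K+1$ hat functions of $L_K$ and the $r$ functions $l_j-L_Kl_j$. The latter have norm $O(K^{-2})$ and Lipschitz constant $O(1)$. Hence $\|U_{r,K}\|\le1+\gamma K^{-2}$. By Rolle's theorem, each derivative of $v-\Pi_rv$ of order less than $r$ has a zero. Therefore
\[
\|v-U_{r,K}v\|=\|(\mathrm{Id}-L_K)(v-\Pi_rv)\|\le K^{-2}\|(v-\Pi_rv)''\|\le2^{r-2}K^{-2}\|v^{(r)}\|.
\]
The operators $U_d$ commute. List first those with $r_d\le2$, and then the others in increasing order of $d$. In this order,
\[
\mathrm{Id}-\prod_dU_d=\sum_d\Bigl(\prod_{j\text{ before }d}U_j\Bigr)(\mathrm{Id}-U_d),
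\]
and the product in parentheses has norm at most $\Lambda_d$.
\end{proof}

\begin{lemma}[Bump functions]
\label{lem:bump}
Fix a smooth $\chi\colon\mathbb R\to[0,1]$ that equals one on $(-\infty,1/4]$ and zero on $[1/2,\infty)$. Put $\varphi(\bm y)=\chi(\|\bm y\|_2^2)$ on $\mathbb R^n$. The following hold with $C$ depending only on $m$.
\begin{itemize}
\item[(i)] All partial derivatives of $\varphi$ of order at most $m$ are bounded by $C$.
\item[(ii)] For $R>0$, any box $\prod_{d\le n}[-l_d,l_d]$ contains at least $\prod_{d\le n}\{\sqrt n\,l_d/(5R)\}$ points at mutual Euclidean distances at least $2R$.
\item[(iii)] For $R\ge1$ and $\bm z\in[-1,1]^n$, put
\[
F_{\bm z}(\bm y)=\varphi\left(\frac{\bm y-\bm z}{R}\right)\prod_{d\le n}\left\{1-\frac{(y_d-z_d)^2}{8}\right\}.
\]
Then $F_{\bm z}(\bm z)=1$. On $[-1,1]^n$, we have $|\partial_d^sF_{\bm z}|\le C$ for $s\le2$, and $|\partial_d^sF_{\bm z}|\le Ce^{-R^2/32}$ for $3\le s\le m$.
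\end{itemize}
\end{lemma}

\begin{proof}
(i) Each derivative is a sum of a bounded number of terms, each a bounded multiple of $\chi^{(j)}(\|\bm y\|_2^2)$ times a monomial. All $|y_d|\le1$ on the support.

(ii) The balls of radius $2R$ around a maximal separated set cover the box, and the unit ball has volume at most $(2\pi e/n)^{n/2}\le(5/\sqrt n)^n$.

(iii) For $|u|\le2$, the function $1-u^2/8$ lies in $[1/2,e^{-u^2/8}]$, and its first two derivatives are at most $1/2$ in absolute value. On the cube, the product $G$ in the definition of $F_{\bm z}$ therefore satisfies
\[
|\partial_d^sG|\le G\le e^{-\|\bm y-\bm z\|_2^2/8}\quad(s\le2),\qquad\partial_d^sG=0\quad(s\ge3).
\]
The Leibniz rule and (i) give the bound $C$. For $s\ge3$, every nonzero term contains a derivative of $\varphi$ of positive order. Such a term vanishes unless $\|\bm y-\bm z\|_2\ge R/2$, and there $G\le e^{-R^2/32}$.
\end{proof}

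The next lemma is a vector-valued form of bit extraction; compare \citet{bartlett}, \citet{yarotsky} and \citet{lu}. We need the squared network size to be linear in the number $B$ of output bits, so we include a proof.

\begin{lemma}[Table lookup]
\label{lem:table}
Let $\Phi\colon\{0,1\}^T\to\{0,1\}^B$, and let $W'\ge B$ and $M'\ge1$ be integers with $(W'M')^2\ge16\cdot2^TB$. Then a ReLU network of width $O(W')$ and depth $O(M')$ agrees with $\Phi$ on $\{0,1\}^T$. The constants are absolute.
\end{lemma}

\begin{proof}
Choose powers of two $P_1\in(W'/2,W']$, $P_2\in(W'/(2B),W'/B]$ and $P_3=P_4\in(M'/2,M']$. Their product is at least $2^T$. Splitting the input into four groups of bits encodes it by integers $i_l\in\{0,\ldots,P_l-1\}$, $l=1,\ldots,4$, each an affine function of the bits. Extend $\Phi$ by zero to all such quadruples. On the integers, the indicator $[i=j]$ equals $(i-j+1)_+-2(i-j)_++(i-j-1)_+$.

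For each output bit $b$, let $y_b(i_1,i_2,i_3)=\sum_{j=0}^{P_4-1}2^{-j-1}\Phi_b(i_1,i_2,i_3,j)\in[0,1)$. Then
\[
y_b(i_1,i_2,i_3)=\sum_{j_3}\sum_{j_2}\Bigl(\sum_{j_1}y_b(j_1,j_2,j_3)[i_1=j_1]+[i_2=j_2]+[i_3=j_3]-2\Bigr)_+ .
\]
For fixed $j_3$, two layers of width $O(P_1+BP_2)=O(W')$ compute the summands for all $b$ and $j_2$. We treat the values of $j_3$ one after another, carrying the four integers and the $B$ partial sums. This takes depth $O(P_3)$.

If $y\in[0,1)$ is a multiple of $2^{-P_4}$, its leading bit is $e=(z+1)_+-z_+$ with $z=2^{P_4}(y-1/2)$, and $2y-e$ holds the remaining bits. Repeating this for all $b$ in parallel produces the bits $e_{b,j}$ of $y_b$ in turn. Along the way we accumulate $\Phi_b=\sum_j(e_{b,j}+[i_4=j]-1)_+$. This takes width $O(B)$ and depth $O(P_4)$.
\end{proof}

\begin{lemma}[Realization of local expansions]
\label{lem:real}
Suppose that Assumption~\ref{ass1} holds, fix $p\ge1$, and put $Z=\mathcal A^{\eta/10}$. Let $n\le t^p$, $J\le Z$ and $a_d/Z\le b_d\le a_d$. For $j\le J$ and $d\le n$, let $u_{jd}\colon[-1,1]\to[-1,1]$ be $Z$-Lipschitz. Let $v$ be a function on $Q_n$. Suppose that on every box $\bm z+\prod_d[-b_d,b_d]\subseteq Q_n$ there are coefficients $|c_j|\le Z$ with
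\[
\Bigl|v(\bm x)-\sum_{j\le J}c_j\prod_{d\le n}u_{jd}\Bigl(\frac{x_d-z_d}{b_d}\Bigr)\Bigr|\le\varepsilon,
\]
and that
\begin{equation}
\label{realbudget}
\log J+\sum_{d\colon b_d<a_d}\log(6a_d/b_d)\le t-\log^2t .
\end{equation}
Then a network of width at most $W/t^p$ and depth at most $M$ approximates $v$ on $Q_n$ with error at most $\varepsilon+1/Z$.
\end{lemma}

\begin{proof}
We take a median over several grids, as in \citet{siegel} and \citet{nagler}.

\textbf{Step 1 (Localization).}
Fix $\ell\in\{0,\ldots,2n\}$. For each $d$ with $b_d<a_d$, cut $[-a_d,a_d]$ at the interior points of the form $2b_d\{i+\ell/(2n+1)\}$, $i\in\mathbb Z$. There are at most $3a_d/b_d$ pieces, and each lies in an interval $[z_d-b_d,z_d+b_d]\subseteq[-a_d,a_d]$. The other coordinates are not cut, and $z_d=0$ for them. Writing the index of each piece in binary gives every cell an address of $T$ bits, where $2^T\le\prod_{d\colon b_d<a_d}(6a_d/b_d)$.

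Call $\bm x$ good for $\ell$ if no $x_d$ lies within $b_d/(2n+2)$ of a cut. The address bits and the numbers $z_d$ are step functions of single coordinates. One layer of width $O(nZ)$ computes them exactly at all good points.

\textbf{Step 2 (Coefficients).}
Put $\zeta=Z^{-3}/(2n+1)$. Round each $c_j/Z$ to accuracy $\zeta$ within $[-1,1]$. This takes $B=O(Jt)$ bits per cell. Let $W'=\lfloor W/t^{2p+1}\rfloor$ and $M'=\lfloor c_4M\rfloor$, where $c_4>0$ is a small constant. Then $W'\ge B$, and \eqref{realbudget} gives
\[
16\cdot2^TB\le Cte^{t-\log^2t}\le(W'M')^2 .
\]
By Lemma~\ref{lem:table}, a network of width $O(W')$ and depth at most $M/2$ returns the rounded coefficients.

\textbf{Step 3 (Evaluation).}
Replace each $u_{jd}$ by a piecewise linear interpolant with accuracy $\zeta$, using $O(Z/\zeta)$ units. To multiply $y,y'\in[-1,1]$, replace both squares in $yy'=\{(y+y')/2\}^2-\{(y-y')/2\}^2$ by piecewise linear interpolants. With $O(1/\zeta)$ units, the result lies in $[-1,1]$ and has accuracy $\zeta$.

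Multiply the $n+1$ factors of each term along a binary tree. All intermediate values lie in $[-1,1]$, so the errors add, and each product has error at most $(2n+1)\zeta=Z^{-3}$. Multiplying by $Z$ and summing over $j$ gives a network $\phi_\ell$ with $|\phi_\ell-v|\le\varepsilon+1/Z$ at all points that are good for $\ell$. Its width is $O(W'+n^2Z^5)=O(W')$, and its depth is at most $M/2+O(\log t)$.

\textbf{Step 4 (Median).}
In coordinate $d$, cuts belonging to different $\ell$ are at least $2b_d/(2n+1)$ apart. Each coordinate of $\bm x$ therefore rules out at most one $\ell$, and $\bm x$ is good for at least $n+1$ of the $2n+1$ values. Hence the median of $\phi_0,\ldots,\phi_{2n}$ has error at most $\varepsilon+1/Z$ on all of $Q_n$.

The sorting network of \citet{batcher} sorts $2n+1$ numbers in $O(\log^2(2n+1))$ rounds of disjoint comparisons, and each round is one ReLU layer of width $O(n)$. The total width is $O(nW')\le W/t^p$. The total depth is at most $M/2+O(\log^2t)\le M$.
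\end{proof}

\end{document}
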